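# Ockham Efficiency Theorem for Errors and Convergence Times in Statistical Inquiry

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical versions of Ockham's razor disagree about how much evidence should be required before a simple theory is abandoned. We show that the matter is settled, asymptotically, by the expected number of stages at which a method fails to produce the true theory. The data are independent draws from a finite-dimensional family with Lipschitz log-likelihoods, and the question has finitely many answers, acyclically ordered by simplicity. Causal networks and normal mixtures with bounded parameters are examples. Let $\gamma$ be the divergence from the truth to the nearest rival theory that is no more complex. Among methods whose expected errors are at most $\gamma^{-1-o(1)}$, one explicit Ockham method is best in all worlds at once, up to a term $o(\gamma^{-1}\log\gamma^{-1})$. Every other best method agrees with it to the same precision. The method does not count parameters, and a stalwart version of it also keeps expected retractions within any prescribed tolerance of the complexity of the truth. It follows that nonincreasing significance levels for testing a normal mean are efficient only if they fall like $n^{-1+o(1)}$, and that no information criterion with data-independent penalties is efficient for three nested normal models.

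## 1 Introduction

A scientist who agrees to favor simple theories still needs to know how strongly to favor them. On the log-likelihood scale, Akaike (1973) charges one unit for each parameter, Hannan and Quinn (1979) charge about $\log\log n$, and Schwarz (1978) charges $\frac12\log n$. If the aim is to find the true theory, is any price the right one?

Convergence to the truth does not decide. In broad classes of models, any price growing faster than $\log\log n$ and more slowly than $n$ suffices (Gassiat and van Handel 2013). Estimation risk recommends prices at the low end of that range (van der Pas and Grünwald 2018), but a good estimate can come from a false theory.

The Ockham efficiency theorems appeal instead to the losses incurred on the way to the truth. Kelly and Mayo-Wilson (2010a) proved such a theorem for random methods that receive non-random data, and proposed extending it to statistical inference. They also established lower bounds on statistical retractions (2010b). Genin and Kelly (2017) developed the relevant statistical topology, and Genin (2018) showed that a method whose chance of being right never drops by much must approximately obey Ockham's razor.

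These arguments have three limitations. First, they do not fix the strength of the razor, since a method can be slowed down at will without adding any reversals of opinion. Second, they rest on reversals rather than errors. Kelly and Mayo-Wilson found the worst-case number of errors to be infinite in every complexity class but the lowest. Third, their efficiency theorem compares only the worst cases within each class, not performance world by world.

This paper addresses all three limitations, for finite acyclic questions about finite-dimensional families. We compute, to leading order as effects become small, the least expected number of errors in each world, among methods that satisfy a growth condition. A single method attains that number everywhere, and it is essentially the only one that does. Roughly, it abandons a level of complexity when the log-likelihood deficit of the best theory available at that level exceeds *the logarithm of the deficit of the runner-up*. Kelly and Mayo-Wilson (2010a, section 8) suggested that efficiency should tie significance levels to the variance of the sample mean. With errors as the loss, that rate is correct for two theories. With three, the efficient level must also depend on the size of the effect already discovered.

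Several ingredients have precedents. For a single null hypothesis, expected stopping times and last crossing times are classical (Lai and Lan 1976, Lai 1977), and Naaman (2016) advocates summable significance levels. The comparison class and the change of measure below follow the pattern of Lai and Robbins (1985). A logarithmic price for keeping a harder case from damaging an easier one is familiar from adaptive estimation (Lepski 1990, Brown and Low 1996, Cai and Low 2005). Penalties involving the logarithm of a fit statistic have been proposed on other grounds (George and Foster 2000, Hansen and Yu 2001). The contribution here is the optimal loss for a whole simplicity order, the rule that attains it, and the uniqueness of that rule.

## 2 Statistical Questions

A *world* $w$ is a probability distribution with a strictly positive density $f_w$ with respect to a fixed measure. In world $w$ the scientist receives independent draws $X_1,X_2,\ldots$ from $w$. Let $W$ be the set of possible worlds. Define Hellinger distance and Kullback–Leibler divergence by
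$$h(w,v)^2=\int\big(\sqrt{f_w}-\sqrt{f_v}\big)^2,\qquad K(w,v)=\int f_w\log\frac{f_w}{f_v}.$$
We make two assumptions about $W$.

**(A1)** There is a number $B$ such that every $h$-ball in $W$ is covered by $B$ balls of half the radius.

**(A2)** There is a real-valued measurable function $F$ with $\sup_w \mathrm{Exp}_w(F^{12})<\infty$ such that, for all $w,v,x$,
$$|\log f_w(x)-\log f_v(x)|\le F(x)\,h(w,v).$$

Both hold for any set of distributions in a minimal exponential family whose natural parameters lie in a compact subset of the interior of the parameter space. There $h$ is comparable to Euclidean distance, and $F$ can be taken to grow linearly in the sufficient statistic. The assumptions imply that, for some constant $C_0\ge1$,
$$h^2\le K\le C_0h^2. \tag{1}$$
The first inequality is standard. The second follows from (A2), because
$$K(w,v)+K(v,w)\le\int(f_w+f_v)(\log f_w-\log f_v)^2.$$

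A *question* is a partition of $W$ into *theories*, and $T_w$ is the theory that contains $w$. Write $T\prec T'$ if $T\ne T'$ and some world in $T$ is a limit of worlds in $T'$. In that case $T$ faces the problem of induction with respect to $T'$.

**(A3)** There are finitely many theories, and $\prec$ has no cycles.

The *complexity* $c(T)$ is the greatest $k$ for which there is a path $T_0\prec\cdots\prec T_k=T$. Put $c(w)=c(T_w)$. Theories need not be smooth or nested. For linear Gaussian causal networks, $c$ is the number of edges.[1] For normal mixtures, it is the number of components less one.[2] Assumptions (A1)–(A3) are in force unless otherwise stated.

*Level* $j$ consists of the theories of complexity at most $j$. The *rivals* of $T$ are the other theories in level $c(T)$. Let
$$d(w,T)=\min\Big(1,\ \inf_{v\in T}K(w,v)\Big).$$
List the numbers $d(w,T)$, for $T$ in level $j$, in increasing order with repetitions. Let $\delta_j(w)$ be the first and $\gamma_j(w)$ the second, with $\gamma_j(w)=1$ if there is no second. The *margin* of $w$ is $\gamma(w)=\gamma_{c(w)}(w)$, the divergence from $w$ to the nearest rival of the true theory. It is positive, since $d(w,T)=0$ and $T\neq T_w$ imply $c(T)>c(w)$. For $j<c(w)$ we have
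$$0<\gamma\le\delta_j\le\gamma_j\le1.$$

## 3 Statistical Methodology

A *method* $M$ produces, at each stage $n\ge1$, an answer $M_n$ that is either a theory or a suspension of judgment. The answer is a measurable function of $X_1,\ldots,X_n$ and of a randomizing device that is independent of the data and has the same law in every world.

Let $\ell_n(v)=\sum_{i\le n}\log f_v(X_i)$. The *deficit* of theory $T$ at stage $n$ is
$$G_T=\min\Big(n,\ \sup_{v\in W}\ell_n(v)-\sup_{v\in T}\ell_n(v)\Big).$$
The suprema are measurable, since $W$ is separable and $\ell_n$ is continuous. Let $G_j$ and $G'_j$ be the smallest and second smallest deficits in level $j$, with $G'_j=n$ if there is no second. Put
$$D_j=G_j-\log(1+G'_j),\qquad s_n=(\log n)^{3/4}.$$
The slack $s_n$ serves only to absorb lower-order fluctuations. Say that a theory $T$ of complexity $j$ is *favored* at $n$ if and only if:

1. $D_i>2s_n$ for each $i<j$ (every lower level is refuted);
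2. $D_j\le 2s_n$ (level $j$ is not refuted);
3. $G_{T'}-G_T>2s_n$ for each rival $T'$ of $T$ (the data single out $T$ in its level).

At most one theory is favored. The *razor* $R$ is the method that produces the favored theory if there is one and suspends judgment otherwise. It uses neither parameter counts nor prior probabilities.

Near a threshold, sampling noise can make $R$ waver. To prevent that, say that $T$ is *tenable* if conditions 1–3 hold with $s_n$, $3s_n$, and $s_n$, respectively, in place of $2s_n$. A favored theory is tenable. Fix a large integer $i_0$, and call the stages $n_i=\lceil e^{\sqrt i}\rceil$, for $i\ge i_0$, *checkpoints*. The *stalwart razor* $O$ begins by suspending judgment and changes its answer only at checkpoints. At a checkpoint it keeps its current theory if that theory is tenable, and otherwise adopts the answer of $R$.

## 4 Statistical Inquiry

Say that $M$ *errs* in $w$ at $n$ if $M_n\ne T_w$. Unlike Kelly and Mayo-Wilson, we count suspension of judgment as an error, so that delay is never free. Consider three losses:

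- the *expected errors* $\varepsilon(M,w)=\sum_n p_w(M_n\ne T_w)$;
- the *expected convergence time* $\tau(M,w)$, the expectation of the last stage at which $M$ errs (zero if it never errs);
- the *expected retractions* $\rho(M,w)$, the expected number of stages at which $M$ drops a theory that it held at the preceding stage.

Evidently $\varepsilon\le\tau$. We prove lower bounds for $\varepsilon$ and upper bounds for $\tau$.

Losses grow as the margin shrinks, and their natural scale is
$$u(w)=\frac{\log(e/\gamma(w))}{\gamma(w)}.$$
For functions $f,g$ on $W$, write $f\lesssim g$ if for each $\eta>0$ there is a constant $C$ such that
$$f(w)\le g(w)+\eta\,u(w)+C\quad\text{for every }w\in W.$$
Call a nonnegative $f$ *negligible* if $f\lesssim0$. For example, $C/\gamma$ is negligible. The relation $\lesssim$ compares losses in the same world, and it is sensitive to leading constants on the scale $u$.

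Say that $M$ is *uniformly good* if for each $a>0$ there is a $C$ such that $\varepsilon(M,w)\le C\gamma(w)^{-1-a}$ for all $w$. The razor turns out to be uniformly good, so any method that is not does worse than the razor by a power of $1/\gamma$ in some worlds. Section 7 describes what is possible without this restriction.

Method $M$ is *efficient* if $\varepsilon(M,\cdot)\lesssim\varepsilon(M',\cdot)$ for every uniformly good $M'$. It is *beaten* if some uniformly good $M'$ satisfies $\varepsilon(M',\cdot)\lesssim\varepsilon(M,\cdot)$ but not the converse. Finally, $M$ is *Ockham in chance* if its expected number of disagreements with the razor, $\sum_n p_w(M_n\ne R_n)$, is negligible.

## 5 Statistical Ockham Efficiency Theorem

For $j<c(w)$, define
$$t_j(w)=\frac{1}{\delta_j(w)}\log\frac{\gamma_j(w)}{\delta_j(w)},\qquad t(w)=\max_{j<c(w)}t_j(w),$$
with $t(w)=0$ if $c(w)=0$. Note that $0\le t\le u$.

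**Theorem 1 (optimal losses)** *Assume (A1)–(A3). Then:*

1. *every uniformly good method $M$ satisfies $t\lesssim\varepsilon(M,\cdot)$;*
2. *$\tau(R,\cdot)\lesssim t$ and $\tau(O,\cdot)\lesssim t$, so $R$ and $O$ are uniformly good and efficient;*
3. *for each $\alpha>0$, if $i_0$ is large enough, then $\rho(O,w)\le c(w)+\alpha$ for every $w$.*

**Theorem 2 (statistical Ockham efficiency theorem)** *Assume (A1)–(A3), and let $M$ be uniformly good. Then the following are equivalent:*

1. *$M$ is Ockham in chance;*
2. *$M$ is efficient;*
3. *$M$ is unbeaten.*

The proofs are in section 9. By theorem 1, a method is efficient exactly when $\varepsilon(M,\cdot)\lesssim t$. Along any sequence of worlds in which $\gamma\to0$ and $t/u$ stays bounded away from zero, the optimal expected errors and the optimal expected convergence time are both $(1+o(1))\,t$. Since $R$ is deterministic, randomization gains nothing at this precision.

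Speed also costs essentially nothing in retractions. Suppose that $T\prec T'$ always implies that all of $T$ lies in the closure of $T'$, as it does for causal networks. Then every method that converges in probability can be forced arbitrarily close to $c(T)$ expected retractions in worlds of $T$ (Kelly and Mayo-Wilson 2010b, propositions 2 and 4). So $O$ is within $\alpha$ of the best worst-case retraction bound in every theory.

The lower bound rests on the following lemma. It says that a method that errs rarely in one world must, for a long time, give that world's answer in nearby worlds.

**Lemma 1 (forcing prolonged belief)** *There is a constant $C$ such that, for every method $M$, all distinct worlds $w,v$, all $L>0$, and all $0<\eta<1$,*
$$\sum_{n\le(1-\eta)L/K(w,v)}p_w(M_n\ne T_v)\ \le\ e^L\,\varepsilon(M,v)+\frac{C}{\eta^2K(w,v)}.$$

**Proof:** Write $K=K(w,v)$ and $\Lambda_n=\ell_n(w)-\ell_n(v)$. In $w$, the mean of $\Lambda_n$ is $nK$, and its variance is at most $CnK$ by (A2) and (1). For $n$ in the stated range, Chebyshev's inequality gives $p_w(\Lambda_n>L)\le C/(\eta^2L)$. By a change of measure,
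$$p_w(M_n\ne T_v\text{ and }\Lambda_n\le L)\le e^Lp_v(M_n\ne T_v).$$
Add the two bounds and sum over the stages in the range, of which there are at most $L/K$. ⊣

The direction of the razor is already visible here, with no appeal to uniform goodness. Let $v\in T$ be a limit of worlds $w\in T'\neq T$, and suppose only that $\varepsilon(M,v)$ is finite. Take $L=\log(1/K)$. As $w\to v$, the method produces the simpler theory $T$ in $w$ at all but a vanishing expected fraction of the first $K^{-1}\log K^{-1}$ stages.

The formula for $t$ comes from asking how many errors must be tolerated in $v$ itself. Suppose that $v$ is nearly the closest world to $w$ in level $j$, and that the runner-up theory is much farther away. Then $v$ has margin at least of order $\gamma_j$, so a uniformly good method errs at most about $1/\gamma_j$ times there. Lemma 1 can then be used with $e^L$ about $\gamma_j/\delta_j$, which gives $t_j$. Thus a theory that was hard to establish needs less protection against its successors.

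## 6 Significance Levels and Information Criteria

Let the data be normal with variance 1 and mean $\mu\in[-1,1]$, and ask whether $\mu=0$. For $\mu\ne0$ we have $\gamma=\mu^2/2$ and $t=\gamma^{-1}\log\gamma^{-1}$.

**Theorem 3 (efficient significance levels)** *In this question, let $M$ apply the usual two-sided test at nonincreasing significance levels $\alpha_n\in(0,1)$. Then $M$ is efficient if and only if*
$$\sum_n\alpha_n<\infty\qquad\text{and}\qquad\frac{\log\alpha_n}{\log n}\to-1.$$

So the level must fall, up to a factor $n^{o(1)}$, like the variance of the sample mean. The criteria of Akaike, of Hannan and Quinn, and of Schwarz all have non-summable levels here. Each therefore commits infinitely many expected errors when $\mu=0$.

One might hope to repair them by raising the penalty, but that fails as soon as there are three theories. Let the data be bivariate normal with identity covariance and mean $(\mu_1,\mu_2)\in[-1,1]^2$. Let the theories be
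$$T_0:\ \mu_1=\mu_2=0,\qquad T_1:\ \mu_1\ne0=\mu_2,\qquad T_2:\ \mu_2\ne0.$$
In a world of $T_2$ we have $\gamma=\mu_2^2/2$ and
$$t=\max\left\{\frac{2}{\mu_1^2+\mu_2^2}\log\frac{2}{\mu_1^2+\mu_2^2},\ \ \frac{2}{\mu_2^2}\log\Big(1+\frac{\mu_1^2}{\mu_2^2}\Big)\right\}. \tag{2}$$
The logarithm in the second term measures the second effect *relative to the first*.

Call $M$ *separable* if there are events $E_n$, depending only on the randomizing device and the second coordinates of the first $n$ observations, such that $M_n\ne T_1$ on $E_n$ and $M_n\ne T_2$ off $E_n$. Every method that maximizes log-likelihood minus a penalty $\mathrm{pen}(T,n)$, breaking ties in a fixed order, is separable. So is every method that chooses a theory of highest posterior probability in the same way, provided that the prior on $\mu_1$ is the same under $T_1$ and $T_2$ and makes $\mu_1$ independent of $\mu_2$.

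**Theorem 4 (inefficiency of information criteria)** *In this question, no separable method $M$ is efficient. Indeed, either $\varepsilon(M,w)=\infty$ in the world with mean $(1,0)$, or $\varepsilon(M,w)/\tau(R,w)\to\infty$ along some sequence of worlds.*

## 7 Arbitrary Methods

A method that is not uniformly good may save errors in some worlds by spending them in others. Up to constant factors, all such exchanges can be described, and (A3) is not needed.

**Theorem 5 (attainable loss bounds)** *Assume (A1) and (A2), let the question be any countable partition of $W$, and let $b:W\to[1,\infty)$. Then the following are equivalent:*

1. *some method satisfies $\varepsilon(M,\cdot)\le Cb$ for a constant $C$;*
2. *there is $\kappa>0$ such that, whenever $T_w\ne T_v$ and $b(v)\le b(w)$,*
$$b(w)\,h(w,v)^2\ge\kappa\Big(1+\log\frac{b(w)}{b(v)}\Big);$$
3. *some method satisfies $\tau(M,\cdot)\le Cb$ for a constant $C$.*

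Condition 2 does not mention simplicity. Yet it forces $b(w)\to\infty$ whenever $w$ approaches a fixed world of another theory. Hence every attainable bound ranks a world as easier than all sufficiently close worlds of the theories that approximate it.

## 8 Conclusion and Future Directions

For the questions considered here, and among uniformly good methods, the aim of being wrong as seldom as possible selects Ockham's razor and fixes its strength. The razor it selects measures each anomaly against the evidence that distinguished the current theory from its rivals. The number of parameters does not enter at leading order.

The results are asymptotic. The slack $s_n$ was chosen for ease of proof, and no claim is made about small samples. Where $t=o(u)$, theorem 1 shows only that the optimal loss is $o(u)$. It would be useful to determine the next term, and to extend the argument to dependent data and to questions of unbounded complexity.

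## 9 Proofs

Constants $C$ may change from line to line and may depend on the question, but never on the world or the stage. Constants $C_\eta$ may also depend on $\eta$ and on the method under discussion. When $w$ is fixed, write $k=c(w)$.

If $t_j(w)>0$, then $\delta_j<\gamma_j$, so level $j$ contains a unique theory $T^j_w$ nearest to $w$. For $n\le t(w)$, let $T(w,n)=T^j_w$, where $j$ is least such that $n\le t_j(w)$. That theory is false in $w$. For $n>t(w)$, let $T(w,n)=T_w$.

**Proof of theorem 1:** Let $M$ be uniformly good. By lemma 2, summed over the finitely many levels, the function
$$q(w)=\sum_{n\le t(w)}p_w\big(M_n\ne T(w,n)\big)$$
is negligible. Moreover,
$$\varepsilon(M,w)\ \ge\ t(w)-1-q(w)+\sum_{n>t(w)}p_w(M_n\ne T_w). \tag{3}$$
That proves statement 1.

For statement 2, let $\sigma$ be as in lemma 4. Method $R$ never errs after $\sigma$. Method $O$ never errs from the first checkpoint after $\sigma$ onward. Since $n_{i+1}/n_i\to1$, that checkpoint is at most $(1+\eta)\sigma+C_\eta$. Now apply lemma 4 and the inequality $t\le u$. Statement 3 is lemma 5. ⊣

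**Proof of theorem 2:** If $M$ is Ockham in chance, then $\varepsilon(M,\cdot)\lesssim\varepsilon(R,\cdot)\lesssim t$, so $M$ is efficient by theorem 1. An efficient method is unbeaten by definition.

Suppose that $M$ is unbeaten. By theorem 1, $\varepsilon(R,\cdot)\lesssim\varepsilon(M,\cdot)$. So the converse holds as well, and $\varepsilon(M,\cdot)\lesssim t$. By (3), the expected errors of $M$ after stage $t(w)$ are negligible. Since $q$ is negligible, so is $\sum_np_w(M_n\ne T(w,n))$. The same argument applies to $R$. Whenever $M_n\ne R_n$, one of the two answers differs from $T(w,n)$. Hence $M$ is Ockham in chance. ⊣

**Lemma 2 (errors: lower bound)** *Let $M$ be uniformly good and let $0<\eta<1$. If $j<k$ and $t_j(w)>0$, then*
$$\sum_{n\le t_j(w)}p_w(M_n\ne T^j_w)\le3\eta\,u(w)+C_\eta/\gamma(w).$$

**Proof:** Write $\delta=\delta_j(w)$ and $g=\gamma_j(w)$, and put
$$L=\log(g/\delta)-\eta\log(1/\delta).$$
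If $g\le8C_0\delta$, then $t_j\le C/\gamma$. If $L\le0$, then $t_j\le\eta u$. In either case we are done, so assume that neither holds.

Then $\delta<1$, and there is $v\in T_w^j$ with $\delta\le K(w,v)\le(1+\eta)\delta$. Each rival of $T_v$ belongs to level $j$. So each world $v'$ in such a rival has $K(w,v')\ge g$. By (1),
$$h(v,v')\ge\sqrt{g/C_0}-\sqrt{2\delta}\ge\tfrac12\sqrt{g/C_0}.$$
Hence $\gamma(v)\ge g/(4C_0)$. Uniform goodness gives
$$\varepsilon(M,v)\le C_\eta g^{-1-\eta}\le C_\eta\delta^{-\eta}/g,$$
so $e^L\varepsilon(M,v)\le C_\eta/\delta$.

By lemma 1, the stages $n\le(1-\eta)L/K(w,v)$ contribute at most $C_\eta/\delta\le C_\eta/\gamma$ to the sum. The number of remaining stages up to $t_j$ is at most
$$1+t_j-\frac{(1-2\eta)L}{\delta}=1+\frac{\eta\log(1/\delta)+2\eta L}{\delta}\le1+3\eta u.\qquad\dashv$$

For the upper bounds, fix the true world $w$ and define
$$S_n(v)=\ell_n(v)-\ell_n(w)+nK(w,v),$$
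$$V_n=1+\sup_v\frac{|S_n(v)|}{1+\sqrt{nK(w,v)}},\qquad Z_n=\sup_v\ell_n(v)-\ell_n(w).$$
The next lemma uses standard chaining. It matters that the coefficient of $x$ in the exponent of statement 3 is exactly one.

**Lemma 3 (fluctuations of the deficits)** *For all $n\geq 1$, $N\ge3$, and $x>0$:*

1. *$G_{T_w}\le Z_n$, and each of the following is at most $V_n$:*
$$\big|\sqrt{G_T}-\sqrt{n\,d(w,T)}\big|,\qquad\big|\sqrt{G_j}-\sqrt{n\delta_j}\big|,\qquad\big|\sqrt{G'_j}-\sqrt{n\gamma_j}\big|;$$
2. *$p_w\big(\max_{N\le n<2N}V_n>x\big)\le C(\log N)e^{-x/C}+CN^{-2}$;*
3. *$p_w\big(\max_{N\le n<2N}Z_n>x\big)\le C(\log N)^Ce^{-x}+CN^{-2}$.*

**Proof:** The inequality $G_{T_w}\le Z_n$ is immediate. Put $V=V_n-1$ and $y=\sqrt{nK(w,v)}$. Then
$$|\ell_n(v)-\ell_n(w)+y^2|\le V(1+y), \tag{4}$$
so $0\le Z_n\le V+V^2/4$. The nonnegative number $\sup\ell_n-\ell_n(v)$ therefore lies between
$$y^2-V(1+y)\qquad\text{and}\qquad y^2+V(1+y)+V+V^2/4.$$
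The upper expression is at most $(y+V_n)^2$. The lower one is at least $(y-V_n)^2$ when $y\ge V_n$. So $\sqrt{\sup\ell_n-\ell_n(v)}$ is within $V_n$ of $y$. That bound survives taking infima over $T$, truncating at $\sqrt n$, and taking order statistics. This proves statement 1.

Now fix $N$. Let $S^*_n(v)$ be the centered sum of the variables
$$\big(\log f_v(X_i)-\log f_w(X_i)\big)\,\mathbf 1\{F(X_i)\le N^{1/4}\},\qquad i\le n.$$
Outside an event of probability $CN^{-2}$, no $i<2N$ has $F(X_i)>N^{1/4}$. In that case, for all $v$ and all $n<2N$,
$$|S_n(v)-S_n^*(v)|\le CN\,\mathrm{Exp}_w\big(F\,\mathbf 1\{F>N^{1/4}\}\big)\le C. \tag{5}$$

The summands of $S^*_n(v)-S^*_n(v')$ have variance at most $Ch(v,v')^2$ and absolute value at most $2N^{1/4}h(v,v')$. By the maximal form of Bernstein's inequality,
$$p_w\Big(\max_{n<2N}|S^*_n(v)-S^*_n(v')|>x\sqrt N\,h(v,v')\Big)\le Ce^{-x/C}.$$

Consider a ball with center $v_0$ and radius $r$. By (A1), it is covered by $B^l$ balls of radius $r2^{-l}$, for each $l\geq 0$. Join $v_0$ to each point of the ball through successive centers. At step $l$ there are at most $B^{2l}$ links, each of length at most $3r2^{-l}$. Apply the preceding inequality to those links with $x+C_1l$ in place of $x$, where $C_1$ is large enough to make the union bound summable over $l$. Since $S_n^*$ is continuous, adding the increments and adjusting constants gives
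$$p_w\Big(\max_{n<2N}\ \sup_{h(v,v_0)\le r}|S^*_n(v)-S^*_n(v_0)|>x\sqrt N\,r\Big)\le Ce^{-x/C}. \tag{6}$$

Apply (6) with $v_0=w$ and $r=2^l/\sqrt N$, for the $O(\log N)$ values $l\ge0$ needed to exhaust $W$. If $l$ is least such that the ball contains $v$, then $1+\sqrt{nK(w,v)}\ge2^{l-1}$ for $n\ge N$. Together with (5), that proves statement 2.

By statement 2, outside an event of probability $CN^{-2}$ we have $V_n\le C_2\log N$ for $N\le n<2N$. By (4), $\ell_n(v)<\ell_n(w)$ when $y>2V_n$. So only worlds within distance $2C_2(\log N)/\sqrt N$ of $w$ contribute to $Z_n$. Cover that ball by $C(\log N)^C$ balls of radius $1/(C_3\sqrt N\log N)$, each of which meets it. If $C_3$ is large enough, (5) and (6) show that, outside a further event of probability $CN^{-2}$, each $S_n$ with $n<2N$ varies by at most $C$ on each small ball.

The function $nK(w,\cdot)$ also varies by at most $C$ on each small ball. For
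$$K(w,v')-K(w,v)=\int(f_w-f_v)\log\frac{f_v}{f_{v'}}+K(v,v'),$$
and $|f_w-f_v|\le(f_w+f_v)F\,h(w,v)$, so the difference has absolute value at most
$$C\,h(v,v')\big(h(w,v)+h(v,v')\big).$$

Hence, outside the exceptional events, $Z_n>x$ implies that $\ell_n(v)-\ell_n(w)>x-C$ for one of the centers $v$. For each center, the likelihood ratio is a nonnegative martingale with mean one. By Ville's inequality, the chance that it ever exceeds $e^{x-C}$ is at most $e^{C-x}$. A union bound proves statement 3. ⊣

**Lemma 4 (convergence times: upper bound)** *Call a stage settled if $T_w$ is favored and no other theory is tenable. Let $\sigma$ be the last unsettled stage, or zero if there is none. Then for each $0<\eta<1$,*
$$\mathrm{Exp}_w(\sigma)\le t(w)+\eta\,u(w)+C_\eta/\gamma(w).$$

**Proof:** Put $\beta=\eta/20$. Choose $A>4$ such that, for all $x\ge A$, both $\log(5x)$ and $((1+1/\eta)x)^{3/4}$ are at most $\beta x$. Let
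$$N_0=\lceil t+\eta u+A/\gamma\rceil.$$
Take $n\ge N_0$ and put $x=n\gamma$. Then $x\ge A$ and $x\ge\eta\log(1/\gamma)$. Consequently,
$$\log n\le(1+1/\eta)x\qquad\text{and}\qquad s_n\le\beta x. \tag{7}$$
We claim that stage $n$ is settled if
$$V_n\le\beta\sqrt{n\gamma}\qquad\text{and}\qquad Z_n\le\log(n\gamma/4)+s_n. \tag{8}$$

Let $j<k$ and put $y=n\delta_j\ge x$. Since $n\ge t_j+\eta u$, we have $y\ge(1+\eta)\log(\gamma_j/\delta_j)$. By lemma 3, $G_j\ge(1-\beta)^2y$ and $1+G'_j\le5n\gamma_j$. Therefore
$$D_j\ \ge\ (1-\beta)^2y-\frac{y}{1+\eta}-\log(5y)\ \ge\ 7\beta y\ >\ 3s_n.$$
So all lower levels are refuted, and no theory of complexity below $k$ is tenable.

Next, $G_{T_w}\le\beta^2x$, whereas each rival of $T_w$ has deficit at least $(1-\beta)^2x$. The gap exceeds $2s_n$, so no rival is tenable. Finally, $G'_k\ge x/4$, so
$$D_k\le Z_n-\log(x/4)\le s_n.$$
Hence $T_w$ is favored, and no theory of complexity above $k$ is tenable. That proves the claim.

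Let $N$ range over $N_0,2N_0,4N_0,\ldots$. By lemma 3, the chance that (8) fails somewhere in $[N,2N)$ is at most
$$C(\log N)\,e^{-\beta\sqrt{N\gamma}/C}+\frac{C(\log N)^Ce^{-s_N}}{N\gamma}+\frac{C}{N^2}.$$
Multiply by $2N$ and sum, using (7) in the first term. The result is
$$\mathrm{Exp}_w(\sigma)\le N_0+\frac{C_\eta}{\gamma}\sum_N(N\gamma)^2e^{-\beta\sqrt{N\gamma}/C}+\frac C\gamma\sum_N(\log N)^Ce^{-(\log N)^{3/4}}+C.$$
Since $N$ doubles at each step, both sums are bounded independently of $w$. ⊣

**Lemma 5 (retractions: upper bound)** *For each $\alpha>0$, if $i_0$ is large enough, then $\rho(O,w)\le c(w)+\alpha$ for all $w$.*

**Proof:** Write $\lambda=\log n$, $[x]=\min(x,4\lambda)$, $d_T=d(w,T)$, and
$$e_j(n)=n\delta_j-\log(1+n\gamma_j).$$
Call checkpoint $n$ *calm* if $V_n\le\lambda^{1/8}$. The function $y\mapsto\log(1+y^2)$ is 1-Lipschitz. So, by lemma 3, at a calm checkpoint each of
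$$[G_T]-[nd_T],\qquad[G_j]-[n\delta_j],\qquad\log(1+G'_j)-\log(1+n\gamma_j)$$
has absolute value at most $4\lambda^{5/8}$. Now $\lambda^{5/8}=o(s_n)$ and $s_n=o(\lambda)$. Thus, for large $i_0$ and $1\le a\le3$, the following hold at calm checkpoints.

(a) If one of $D_j$ and $e_j(n)$ exceeds $as_n$, the other exceeds $(a-\frac12)s_n$.

(b) If $G_T\le2\lambda$ and one of $G_{T'}-G_T$ and $n(d_{T'}-d_T)$ exceeds $as_n$, the other exceeds $(a-\frac12)s_n$.

Truncation at $4\lambda$ does no harm here. In each case the subtracted term is at most $3\lambda$, so a truncated leading term still leaves a difference of at least $\lambda>3s_n$.

We also need a persistence property, again for large $i_0$ and $1\le a\le 3$.

(c) Once $e_j(n)>as_n$ holds at a checkpoint, it holds at all later stages. The same is true of $n(d_{T'}-d_T)>as_n$.

The second assertion holds because $n/s_n$ is eventually increasing. For the first, treat $n$ as real. Then $ne_j'(n)\ge e_j(n)-1$, whereas $n$ times the derivative of $as_n$ is at most 3. So $e_j(n)-as_n$ is increasing wherever it is nonnegative, provided that $s_n>4$.

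Consider a final segment of calm checkpoints, and suppose that $O$ adopts a theory $T$ of complexity $j$ at one of them. Then $T$ is favored, so $G_T=G_j\le2\lambda$. By (a)–(c), from then on
$$e_i(n)>\tfrac32s_n\ \text{ for all }i<j,\qquad n(d_{T'}-d_T)>\tfrac32s_n\ \text{ for all rivals }T'\text{ of }T. \tag{9}$$
So $T$ is the unique theory in level $j$ nearest to $w$. It follows that $j\le k$, that $T=T_w$ if $j=k$, and that at most one theory of each complexity is adopted in the segment.

Suppose that $D_j\le3s_n$ at a later checkpoint. Since $d_T=\delta_j$,
$$[G_T]\le[G_j]+8\lambda^{5/8}\le\log(1+n)+3s_n+8\lambda^{5/8}\le2\lambda.$$
Then (9), (a), and (b) show that $T$ is tenable. So $T$ is dropped only when $D_j>3s_n$. In that event, (a) and (c) give $e_j(n)>\frac52s_n$ from then on. By (a), $D_j>2s_n$ at all subsequent checkpoints, so $T$ is never adopted again. The event cannot occur when $j=k$, since $e_k(n)\le0$. Hence the theories adopted in the segment account for at most $k$ retractions.

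If $n_i$ is the last checkpoint that is not calm, then at most $i$ retractions occur through $n_i$. The theory held at $n_i$ accounts for at most one more. By lemma 3,
$$\sum_{i\ge i_0}(i+1)\,p_w(n_i\text{ is not calm})\le C\sum_{i\ge i_0}(i+1)\Big(\sqrt i\,e^{-i^{1/16}/C}+e^{-2\sqrt i}\Big).$$
The series converges, so almost surely only finitely many checkpoints fail to be calm. Its sum bounds $\rho(O,w)-k$, and it is less than $\alpha$ for large $i_0$. ⊣

**Proof of theorem 3:** We have $\varepsilon(M,0)=\sum_n\alpha_n$, so summability is necessary. Assume it from now on. By monotonicity, $n\alpha_n\to0$. The critical values $z_n$ are nondecreasing and satisfy $z_n^2\sim2\log(1/\alpha_n)$. Hence $\liminf z_n^2/(2\log n)\ge1$. It remains to show that $M$ is efficient exactly when that ratio tends to 1.

Suppose that, for some $a>0$, we have $z_N^2\ge2(1+a)\log N$ for infinitely many $N$. For such $N$, choose $\mu$ with $t(\mu)=N$. Then $\mu^2/2\sim(\log N)/N$ and $u\sim N$. Uniformly for $N<n\le(1+a/2)N$, we have $z_n-\sqrt n|\mu|\to\infty$. So $M$ commits at least $(a/2-o(1))u$ expected errors after stage $t$. An efficient method is uniformly good and, by (3), commits negligibly many. So $M$ is not efficient.

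Conversely, suppose that $z_n^2\sim2\log n$. Fix $\eta>0$, let $\mu\ne0$, and put $x=n\gamma$. If $n\ge(1+\eta)t+A/\gamma$, then $n\geq x\ge A$ and
$$\log n\le\log x+\frac{x}{1+\eta}.$$
For suitably large $A$, it follows that $z_n\le(1-\beta)\sqrt{2x}$, where $\beta>0$ depends only on $\eta$. Since $\sqrt n|\mu|=\sqrt{2x}$, the chance of accepting $\mu=0$ at such a stage is at most $e^{-\beta^2n\gamma}$. Summing gives $\varepsilon(M,\mu)\le(1+\eta)t+C_\eta/\gamma$. So $M$ is efficient. ⊣

**Proof of theorem 4:** If $\varepsilon(M,(1,0))=\infty$, then $M$ is not efficient. Otherwise, consider the method for the one-dimensional question about $\mu_2$ that answers $\mu_2\ne0$ on $E_n$ and $\mu_2=0$ off $E_n$. Its expected errors when $\mu_2=0$ are at most $\varepsilon(M,(1,0))$. Apply lemma 1 to that method with $v=0$ and $L=\log(1/\gamma)$. Since $M_n\ne T_2$ off $E_n$, every $w\in T_2$ satisfies
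$$\varepsilon(M,w)\ge(1-\eta)\frac{\log(1/\gamma)}{\gamma}-\frac{C_\eta}{\gamma}.$$
Thus $\varepsilon(M,w)\ge(1-o(1))u$ as $\mu_2\to0$, uniformly in $\mu_1$.

Now let $\mu_2\downarrow0$ and $\mu_1=\mu_2\log(1/\mu_2)$. Both terms in (2) are then $o(u)$. By theorem 1, $\tau(R,w)=o(u)$. So the ratio tends to infinity, and $M$ is not efficient. ⊣

**Proof of theorem 5:** Statement 3 implies statement 1, since $\varepsilon\le\tau$.

Assume statement 1, with $C\ge1$. Let $T_w\ne T_v$ and $b(v)\le b(w)$. Put $N=\lceil4Cb(w)\rceil$, and choose $n$ uniformly from $1,\ldots,N$, independently of everything else. The event $M_n=T_w$ has chance at least $3/4$ in $w$ and at most $b(v)/(4b(w))$ in $v$. By the data processing inequality for divergence,
$$NK(w,v)\ge\frac34\log\frac{4b(w)}{b(v)}-\log2=\frac34\log\frac{b(w)}{b(v)}+\frac12\log2.$$
With (1), that yields statement 2.

Assume statement 2. We use the following result of Le Cam (1973) and Birgé (1983). Under (A1), there are a constant $C_4$ and, for each $N$, a finite-valued estimator $\hat w_N\in W$ based on $N$ observations, such that
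$$p_w\big(Nh(\hat w_N,w)^2>x\big)\le C_4e^{-x/C_4}\quad\text{for all }w\text{ and all }x>0.$$
Fix $A>8C_4/\kappa$. At each stage $N$ that is a power of two, put $m=N/A$. Call $v$ *alive* if $b(v)\le m$ and
$$Nh(\hat w_N,v)^2\le2C_4\Big(1+\log\frac m{b(v)}\Big).$$

All live worlds belong to the same theory. For suppose that $v,v'$ are alive, belong to different theories, and satisfy $b(v)\le b(v')$. The triangle inequality gives
$$Nh(v,v')^2\le8C_4\Big(1+\log\frac m{b(v)}\Big).$$
But statement 2 and $m\geq b(v')$ give
$$Nh(v,v')^2\ge A\kappa\,\frac m{b(v')}\Big(1+\log\frac{b(v')}{b(v)}\Big)\ge A\kappa\Big(1+\log\frac m{b(v)}\Big),$$
a contradiction.

Let $M$ produce the theory of the live worlds throughout $[N,2N)$, and suspend judgment if there are none. For $N\ge Ab(w)$, the true world $w$ fails to be alive with chance at most $C_4(Ab(w)/N)^2$. Summing over powers of two,
$$\tau(M,w)\le2Ab(w)+\sum_{N\ge Ab(w)}2N\,C_4\Big(\frac{Ab(w)}N\Big)^2\le(2+4C_4)A\,b(w).\qquad\dashv$$

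## Notes

[1] Let $W$ consist of the centered Gaussian distributions on a fixed finite set of variables that are faithful to some directed acyclic graph and have covariance eigenvalues in $(1/a,a)$, for a fixed $a>1$. The theories are the Markov equivalence classes. Conditional independence is a closed condition, and faithful distributions are dense in each network's model. So $T\prec T'$ exactly when the conditional independencies of $T'$ form a proper subset of those of $T$. By Chickering (2002), the longest path to a class then has as many steps as the class has edges.

[2] Consider mixtures of at most $m$ unit-variance normal distributions with means in $[-a,a]$. Let $\Delta$ be the largest difference between the first $2m-1$ moments of two mixing distributions $\nu,\nu'$. Newton interpolation at their atoms, of which there are at most $2m$, gives
$$\Big|\int\phi\,d(\nu-\nu')\Big|\le C\Delta\max_{j<2m}\sup_{[-a,a]}|\phi^{(j)}|.$$
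Taking $\phi(y)=e^{xy-y^2/2}$ shows that the log-densities differ by at most $C\Delta e^{(2a+1)|x|}$. As in (1), it follows that $h\le C\Delta$. Conversely, the moments of $\nu$ are expectations of Hermite polynomials in the data, so $\Delta\le Ch$ by the Cauchy–Schwarz inequality. Assumptions (A1) and (A2) follow. For moment comparisons of this kind, see Wu and Yang (2020).
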